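# Chance-constrained games with dependent rows: the sharp exponential threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** We study $n$-player games with continuous payoffs, concave in the player's own strategy, where each player faces a joint chance constraint $\mathbb P\{Ax\le b\}\ge\alpha$ with $b>0$. If the rows of $A$ are independent centered normal vectors, a fixed confidence level guarantees convex strategy sets and a pure Nash equilibrium. We determine the level needed when the $K$ rows are jointly normal with arbitrary dependence. Under a fixed bound on the Mahalanobis norm of the mean, convexity and existence are each guaranteed up to a risk
$$1-\alpha=\exp\big(-K/4+O(\sqrt{K\log K})\big),$$
and this rate cannot be improved. The threshold is uniform in the number of variables. The existence result extends to finite normal mixtures, with the risk multiplied by the smallest weight. We also find the exact threshold for matrices that depend linearly on a given random vector of dimension at least two with a $C^1$ density. For the centered multivariate Cauchy distribution, no confidence level below one suffices.

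**Keywords** Chance-constrained game · Dependent rows · Eventual convexity · Mixture distribution · Nash equilibrium

## 1 Introduction

A game with continuous payoffs, each concave in the player's own strategy, has a Nash equilibrium when the strategy sets are convex and compact [2]. In a chance-constrained game (CCG), either the payoffs [13] or the strategy sets [10] are defined through probabilities. In the second case, existence depends on the convexity of the sets $\{x:\mathbb P\{Ax\le b\}\ge\alpha\}$, where $A$ is a random matrix.

For independent normal rows, Henrion and Strugarek [4] proved convexity above an explicit level. For centered rows and $b>0$, that level is $\Phi(\sqrt3)$ however many rows there are, where $\Phi$ is the standard normal distribution function. Peng, Singh and Lisser [10] obtained equilibria through a logarithmic change of variables. Peng, Yadav, Lisser and Singh [11] extended that approach to six elliptical families and their finite mixtures, assuming independent rows, nonnegative parameters and monotone payoffs. They asked whether existence holds for all elliptical distributions.

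Less is known for dependent rows, as noted in [3]. There are results for special covariance structures [8, 12] and for prescribed parametric copulas [9, 15]. The closest work is that of van Ackooij and Malick [14] and Laguel et al. [5]. They integrate an elliptical distribution along rays and obtain convexity above a threshold. For a normal vector, the risk permitted by this method is exponentially small in the dimension of the vector. To our knowledge, it was not known whether linear constraints really require such small risks.

We show that they do, and we find the exponent. For $K$ jointly normal rows, with $b>0$ and a mean of bounded Mahalanobis norm, the critical risk is $e^{-(1/4+o(1))K}$ (Theorem 2). For example, some games with $100$ centered normal rows per player have no equilibrium at a risk below $5\cdot10^{-13}$.

Nonexistence comes from a construction with $2r$ rows, $r$ random factors and two variables. The construction works for any $C^1$ density when $r\ge2$. It shows that the radial argument of [5, 14], applied on rays from the origin, gives the exact threshold for a fixed distribution of the factors (Theorem 1). For centered elliptical distributions with a $C^1$ density, this settles the counterpart of the question in [11] for dependent rows and general concave payoffs.

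In terms of the number of rows, however, the radial argument is not sharp. After a reduction of dimension it permits a risk of about $e^{-K/2}$. We reach $e^{-K/4}$ through a new inequality for affine functions on the facets of a polyhedron (Lemma 4), which is the main step of the paper.

Section 2 describes the game. Section 3 treats a general density, and Section 4 treats normal distributions and their mixtures. Section 5 returns to the investment game of [11], and Section 6 concludes. Two lemmas are proved in the appendices.

## 2 The model

Player $i\in I=\{1,\dots,n\}$ chooses $x^i$ in a convex compact set $X^i\subset\mathbb R^{l_i}$ and receives $u_i(x^i,x^{-i})$, which may be the expectation of a random payoff. Given a random $K_i\times l_i$ matrix $A^i$, a vector $b^i$ and a confidence level $\alpha_i<1$, her feasible set is
$$S^i=\{x^i\in X^i:\ \mathbb P\{A^ix^i\le b^i\}\ge\alpha_i\}.$$
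A Nash equilibrium is a point $x^*\in\prod_iS^i$ such that each $x^{i*}$ maximizes $u_i(\cdot,x^{-i*})$ over $S^i$. Only pure strategies are considered.

**Assumption 1** For each $i\in I$:

1. $u_i$ is continuous, and concave in $x^i$;
2. all components of $b^i$ are positive;
3. $S^i$ is nonempty.

We impose neither the sign and monotonicity conditions of [11] nor the convexity of $\log X^i$ required there. When discussing one player, we omit $i$ and write $F(x)=\mathbb P\{Ax\le b\}$.

**Definition 1** The *threshold* $\bar\alpha(\mathcal A)$ of a class $\mathcal A$ of random matrices is the infimum of those $a\in[0,1]$ for which every CCG satisfying Assumption 1, with $A^i\in\mathcal A$ and $\alpha_i\in[a,1)$ for all $i$, has a Nash equilibrium.

By the next lemma, $\bar\alpha(\mathcal A)$ is also the threshold for convexity of all the sets $\{F\ge\alpha\}$ with $A\in\mathcal A$ and $b>0$.

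**Lemma 1** *(i) Under Assumption 1, a CCG with convex feasible sets has a Nash equilibrium.*

*(ii) Suppose that $b>0$, $\alpha<1$ and $\{F\ge\alpha\}$ is not convex. Then some two-player CCG satisfying Assumption 1, in which both players have the data $(A,b,\alpha)$, has no Nash equilibrium.*

*Proof* (i) By Fatou's lemma $F$ is upper semicontinuous, so the feasible sets are compact and [2] applies.

(ii) Let $X^1$ be a segment, parametrized by $t\in[0,1]$, with feasible endpoints and an infeasible point $t_0$. Since $F(x)\to1$ as $x\to0$, there is also a segment $X^2$, parametrized by $t'\in[0,1]$, all of whose points are feasible. Put
$$u_1=t(t_0-t'),\qquad u_2=-(t'-t)^2.$$
At an equilibrium $t'=t\ne t_0$. If $t'<t_0$, player 1 chooses $t=1$, and if $t'>t_0$, she chooses $t=0$. Both cases contradict $t'=t$. $\square$

## 3 Existence of Nash equilibrium under a general density

Let $\xi\in\mathbb R^r$, $r\ge2$, have a density $f$ that is $C^1$ on $\mathbb R^r\setminus\{0\}$. Let $\mathcal A(f)$ be the class of matrices, of any size, whose entries are linear forms in $\xi$. After dividing each row by $b_k$, the system $Ax\le b$ becomes
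$$g_x(\xi):=\max_k\langle p_k(x),\xi\rangle\le1,\tag{1}$$
where each $p_k$ is linear in $x$. In polar coordinates,
$$F(x)=\int_{\mathbb S^{r-1}}H_v(g_x(v))\,dv,\qquad H_v(h)=\int_0^{1/h}f(\rho v)\rho^{r-1}\,d\rho,\tag{2}$$
where the upper limit is $\infty$ for $h\le0$. For almost every $v$, the function $H_v$ is finite, continuous and nonincreasing. For $h=1/\rho>0$,
$$H_v'(h)=-\rho^{r+1}f(\rho v),\qquad H_v''(h)=\rho^{r+2}D(\rho v),\tag{3}$$
where $D(z)=(r+1)f(z)+\langle z,\nabla f(z)\rangle$.

Let $\mathcal B=\{z\ne0:D(z)>0\}$. This set is open, and $f>0$ on it because $\nabla f$ vanishes wherever $f$ does. We first show that each point of $\mathcal B$ gives rise to a nonconvex feasible set.

**Lemma 2** *Let $z\in\mathcal B$, $\langle p,z\rangle=1$ and $\delta>0$. There are a $2r\times2$ matrix in $\mathcal A(f)$ and a level $\alpha<1$ within $\delta$ of $\mathbb P\{\langle p,\xi\rangle\le1\}$ such that $\{F\ge\alpha\}$ is not convex for $b=(1,\dots,1)$.*

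*Proof* Let $e_1,\dots,e_r$ be the vertices of a full-dimensional simplex in $z^\perp$ with barycenter $0$. For $\eta,\varepsilon>0$, put
$$a_j=p+\eta e_j,\qquad g(\xi)=\max_j\langle a_j,\xi\rangle,\qquad Z(\xi)=\big((1+\varepsilon)\langle p,\xi\rangle-g(\xi)\big)_+.$$
For $x=(\lambda,\sigma)$, take as the $2r$ components of $Ax$
$$\lambda\langle a_j,\xi\rangle\quad\text{and}\quad(\lambda-\sigma)\langle a_j,\xi\rangle+\sigma(1+\varepsilon)\langle p,\xi\rangle,\qquad j=1,\dots,r.$$
When $0<\sigma<\lambda$, their maximum is $\lambda g+\sigma Z$.

We choose $\eta$ small, then a number $N$ large, and finally $\varepsilon$ small. The constants below do not depend on $\varepsilon$.

We have $g(v)-\langle p,v\rangle\ge c\eta\operatorname{dist}(v,\mathbb Rz)$, and this difference vanishes on $\mathbb Rz$. Hence $U_\varepsilon=\{v\in\mathbb S^{r-1}:Z(v)>0\}$ is a neighborhood of $z/|z|$ that shrinks to this point as $\varepsilon\to0$. By (2), $F(\lambda,\sigma)=F_0(\lambda)+\Delta(\lambda,\sigma)$, where
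$$F_0(\lambda)=\mathbb P\{\lambda g(\xi)\le1\},\qquad \Delta=\int_{U_\varepsilon}\big[H_v(\lambda g+\sigma Z)-H_v(\lambda g)\big]\,dv.$$

Fix a compact interval around $1$ on which $z/\lambda\in\mathcal B$. On it, $F_0$ is continuous. Since $f(z/\lambda)>0$, its difference quotients there are bounded above by a negative constant. For large $N$, the function $F_0(\lambda)+N(\lambda-1)^2$ has an interior minimizer $\lambda_0$ close to $1$. Thus a quadratic polynomial $q$ satisfies $q\le F_0$ near $\lambda_0$ and $q(\lambda_0)=F_0(\lambda_0)$. Necessarily $q'(\lambda_0)<0$.

Let $x^0=(\lambda_0,\lambda_0/2)$ and $I_j=\int_{U_\varepsilon}Z^j\,dv$ for $j=1,2$. For small $\varepsilon$, the derivatives (3) occurring in $\Delta$ are evaluated near $z/\lambda_0\in\mathcal B$. Therefore, at $x^0$,
$$\Delta_\lambda,\Delta_{\lambda\lambda}=O(|U_\varepsilon|),\qquad\Delta_\sigma,\Delta_{\lambda\sigma}=O(I_1),\qquad\Delta_{\sigma\sigma}\ge c'I_2$$
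with $c'>0$. The derivative of $q+\Delta$ thus vanishes in a direction $(\theta,1)$ with $\theta=O(I_1)$. Its second derivative in that direction is at least $c'I_2-O(I_1^2)$. This is positive for small $\varepsilon$, because $I_1^2\le|U_\varepsilon|I_2$.

Now $F\ge q+\Delta$ near $x^0$, with equality at $x^0$. So there are points $x^\pm$ arbitrarily close to $x^0$, with midpoint $x^0$, such that $F(x^\pm)>F(x^0)$. Take $\alpha=\min F(x^\pm)$. Our choices make $\alpha$ as close as we wish to $\mathbb P\{\langle p,\xi\rangle\le1\}$, which is less than $1$ because $f(z)>0$. $\square$

**Theorem 1** *Let $r\ge2$, and let $f$ be a density that is $C^1$ on $\mathbb R^r\setminus\{0\}$. Then*
$$\bar\alpha(\mathcal A(f))=\sup\big\{\mathbb P\{\langle p,\xi\rangle\le1\}:\ \langle p,z\rangle=1\text{ for some }z\in\mathcal B\big\}.\tag{4}$$
*The threshold is unchanged if only $2r\times2$ matrices are allowed.*

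*Proof* Denote the supremum by $a^*$. Lemmas 1 and 2 show that the threshold is at least $a^*$, already for $2r\times2$ matrices.

For the converse we use the radial argument of [5, 14]. Let $F(x)\ge a^*$. We claim that $g_x\le1$ on $\mathcal B$. Otherwise $\langle p_k(x),z\rangle=c>1$ for some $k$ and some $z\in\mathcal B$. Since $f>0$ near $z$,
$$a^*\ge\mathbb P\{\langle p_k(x),\xi\rangle\le c\}>\mathbb P\{\langle p_k(x),\xi\rangle\le1\}\ge F(x),$$
a contradiction. By (3), $H_v$ is therefore concave on $(-\infty,g_x(v)]$.

Apply this to two points $x,y$ with $F(x),F(y)\ge a^*$. Since $g_x(v)$ is convex in $x$ and $H_v$ is nonincreasing, (2) gives
$$F((1-t)x+ty)\ge(1-t)F(x)+tF(y),\qquad0\le t\le1.$$
Lemma 1(i) completes the proof. $\square$

A centered elliptical distribution becomes spherical after a linear change of variables, so we may take $f(z)\propto\psi(|z|)$. Let $\Psi$ be the distribution function of one coordinate. Then (4) equals $\Psi(\rho^*)$, where
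$$\rho^*=\sup\{\rho>0:(r+1)\psi(\rho)+\rho\psi'(\rho)>0\}.$$
Equilibria are thus guaranteed at all sufficiently high levels if and only if $\Psi(\rho^*)<1$. Table 1 lists $\rho^*$ for the $r$-dimensional versions of the families in [11].

Table 1: Exact thresholds $\Psi(\rho^*)$ for centered elliptical distributions in $\mathbb R^r$.

| Distribution | Radial density $\psi(u)$ | $\rho^*$ |
|---|---|---|
| normal | $e^{-u^2/2}$ | $\sqrt{r+1}$ |
| $t$, $\nu>1$ | $(1+u^2/\nu)^{-(r+\nu)/2}$ | $\sqrt{\nu(r+1)/(\nu-1)}$ |
| Cauchy | $(1+u^2)^{-(r+1)/2}$ | $\infty$ |
| Laplace | $e^{-u}$ | $r+1$ |
| Kotz type | $u^{2(N-1)}e^{-cu^{2s}}$ | $\big((2N+r-1)/(2cs)\big)^{1/(2s)}$ |
| Pearson VII | $(1+u^2/c)^{-N}$ | $\sqrt{c(r+1)/(2N-r-1)}$ if $2N>r+1$, otherwise $\infty$ |

## 4 Existence of Nash equilibrium under normal distributions and their mixtures

We now fix the number of rows and allow any number of factors.

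**Definition 2** The class $\mathcal N(K,\beta)$ consists of all matrices $A$ with at most $K$ rows and jointly normal entries such that
$$|\mathbb E L(A)|\le\beta\sqrt{\operatorname{Var}L(A)}$$
for every linear functional $L$.

For a nonsingular covariance matrix, the least admissible $\beta$ is the Mahalanobis norm of the mean. Centered matrices have $\beta=0$. The entries of any $A\in\mathcal N(K,\beta)$ can be represented as linear forms in a vector $\xi\sim N(\mu,I_d)$ with $|\mu|\le\beta$, so (1) applies. Write $\varphi$ for the density of $\xi$, and put
$$\zeta=\xi-\mu,\qquad W(\xi)=\langle\xi,\zeta\rangle-d-1.$$

Let $p_1,\dots,p_K\in\mathbb R^d$ be linearly independent. Consider the polyhedron
$$Q=\{\xi:\langle p_k,\xi\rangle\le1\text{ for all }k\},$$
with facets $\Gamma_k=Q\cap\{\langle p_k,\xi\rangle=1\}$. Let $\omega_k$ be surface measure on $\Gamma_k$ with density $\varphi/|p_k|$. For $j\neq k$, let $\omega_{jk}$ be surface measure on the ridge $\Gamma_j\cap\Gamma_k$ with density $\varphi/|p_j\wedge p_k|$. For affine functions $Z=(Z_1,\dots,Z_K)$, define
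$$\mathcal Q(Z)=\sum_k\int WZ_k^2\,d\omega_k+\sum_{j<k}\int(Z_j-Z_k)^2\,d\omega_{jk}.\tag{5}$$

**Lemma 3** *For linear functions $Z_1,\dots,Z_K$, the function*
$$s\mapsto\mathbb P\{\langle p_k,\xi\rangle+sZ_k(\xi)\le1\text{ for all }k\}$$
*is smooth near $0$, and its second derivative at $0$ is $-\mathcal Q(Z)$.*

*Proof* See Appendix A. $\square$

The radial argument amounts to requiring $W\ge0$ on every facet and discarding the second sum in (5). The next lemma uses that sum, and it applies even when $W$ is as negative as about $-K/2$.

**Lemma 4** *There is an absolute constant $C$ with the following property. Define $\tau_K>0$ by*
$$\tau_K^2=\min\Big\{K+2,\ \frac K2+C\sqrt{K\log 2K}\Big\}.$$
*Suppose that $d\le K+1$, that $|\mu|\le\beta$, and that the linearly independent vectors $p_k$ satisfy*
$$\langle p_k,\mu\rangle+(\beta+\tau_K)|p_k|\le1,\qquad k=1,\dots,K.\tag{6}$$
*Then $\mathcal Q(Z)\ge0$ for all affine functions $Z_1,\dots,Z_K$.*

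*Proof* See Appendix B. $\square$

The proof separates the $\lfloor K/2\rfloor$ facets of largest mass from the rest. On a facet whose mass is not much smaller than theirs, the other constraints can be removed at a polynomial cost. On a much lighter facet, the ridge terms offset the constraints of the heavy facets. In either case only about $K/2$ directions need to be counted.

**Lemma 5** *Let $A\in\mathcal N(K,\beta)$ and $b>0$. The set*
$$\mathcal C=\{x:\ \mathbb P\{A_kx\le b_k\}\ge\Phi(\beta+\tau_K)\text{ for every row }A_k\}$$
*is convex, and $F$ is concave on it.*

*Proof* Add zero rows if necessary, so that $A$ has $K$ rows. A point $x$ lies in $\mathcal C$ exactly when the vectors $p_k(x)$ satisfy (6). Hence $\mathcal C$ is convex.

Along a segment in $\mathcal C$, these vectors are affine functions $p_k(s)$ of a parameter $s$. Append $K$ independent standard normal coordinates to $\xi$, and replace $p_k(s)$ by
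$$\Big((1-\eta)p_k(s),\ \frac{\eta}{\beta+\tau_K}e_k\Big),\qquad0<\eta<1,$$
where $e_k$ is the $k$th coordinate vector of $\mathbb R^K$. The new vectors are affine in $s$, linearly independent for every $s$, and satisfy (6). The corresponding probabilities converge to the original ones as $\eta\to0$. We may therefore assume linear independence. By Lemma 3, it remains to prove $\mathcal Q(Z)\ge0$ for linear $Z_k$ in arbitrary dimension.

Let $V=\operatorname{span}(p_1,\dots,p_K,\mu)$, so that $\dim V\le K+1$. Write $\xi=(\xi_V,y)$, where $y$ is standard normal in $V^\perp$, and write $Z_k=Z_k^0(\xi_V)+\langle c_k,y\rangle$. Let $W_V$ and $\mathcal Q_V$ be the weight and the form defined on $V$. Integration in $y$ gives
$$\mathbb E_y[WZ_k^2]=W_V(Z_k^0)^2+(W_V+2)|c_k|^2,\qquad\mathbb E_y(Z_j-Z_k)^2=(Z_j^0-Z_k^0)^2+|c_j-c_k|^2.$$
Consequently
$$\mathcal Q(Z)\ge\mathcal Q_V(Z^0)+\sum_\ell\mathcal Q_V(c_{1\ell},\dots,c_{K\ell}),$$
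where the coordinates $c_{k\ell}$ are regarded as constant functions. Each term is nonnegative by Lemma 4. $\square$

**Theorem 2** *For $K\ge4$ and $\beta\ge0$,*
$$\Phi\left(\frac\beta2+\sqrt{\frac{\beta^2}4+\Big\lfloor\frac K2\Big\rfloor+1}\right)\le\bar\alpha(\mathcal N(K,\beta))\le\Phi(\beta+\tau_K).\tag{7}$$
*In particular, for each fixed $\beta$,*
$$1-\bar\alpha(\mathcal N(K,\beta))=\exp\Big(-\frac K4+O\big(\sqrt{K\log K}\big)\Big).$$
*The lower bound in (7) already holds for two players with two variables each.*

*Proof* If $\alpha\ge\Phi(\beta+\tau_K)$, then $\{F\ge\alpha\}\subset\mathcal C$. The set $\{F\ge\alpha\}$ is therefore convex by Lemma 5, and Lemma 1(i) gives the upper bound.

For the lower bound, take $r=\lfloor K/2\rfloor$ and $\xi\sim N(\beta e,I_r)$, where $e$ is a unit vector. For $\rho>0$, the point $z=-\rho e$ lies in $\mathcal B$ exactly when $\rho(\rho+\beta)<r+1$. For $p=-e/\rho$ we have
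$$\mathbb P\{\langle p,\xi\rangle\le1\}=\Phi(\beta+\rho).$$
The matrix supplied by Lemma 2 belongs to $\mathcal N(K,\beta)$. Apply Lemma 1(ii), and let $\rho$ increase to the positive root of $\rho(\rho+\beta)=r+1$.

The asymptotic formula follows from $-\log(1-\Phi(t))=t^2/2+O(\log t)$. $\square$

The lower bound shows that a restriction on the mean is necessary. Excluding singular covariance matrices would not lower the threshold, since the strict inequalities in Lemma 2 survive the addition of small independent normal noise to every entry.

We finally allow mixtures, and independence between groups of rows.

**Theorem 3** *Consider an $n$-player CCG in which, for each $i\in I$:*

1. *Assumption 1 holds;*
2. *the rows of $A^i$ split into independent blocks of at most $K$ rows, and the law of each block is a finite mixture of normal laws;*
3. *each mixture component, of weight $w>0$, belongs to $\mathcal N(K,\beta)$ for some $\beta$ with $1-\alpha_i\le w\,\Phi(-\beta-\tau_K)$.*

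*Then the feasible sets are convex and the game has a Nash equilibrium.*

*Proof* As in Lemma 4 of [11], a feasible point satisfies the constraints of a block with probability at least $1-(1-\alpha_i)/w$ under a component of weight $w$. So $S^i$ lies in the intersection of the convex sets $\mathcal C$ of all the components.

On this intersection, the probability of each block is positive and, by Lemma 5, concave. The product over the blocks is log-concave, so $S^i$ is convex. Now apply Lemma 1(i). $\square$

## 5 Competition in a financial market

In the investment game of [11], each of two firms holds $K$ portfolios with return vectors $R_k$ and loss limits $d_k>0$. Its holdings must satisfy
$$\mathbb P\{-R_k^Tx_k\le d_k,\ k=1,\dots,K\}\ge\alpha.$$
Its payoff is the expected return minus a quadratic transaction cost, which is concave in its own holdings. At the levels given in Theorem 3, an equilibrium exists for normal-mixture returns even when different portfolios are dependent. The conditions (18) and (19) of [11], which make the logarithmically transformed payoffs concave, are not needed.

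The obstruction to convexity also occurs in this model. Give each portfolio two assets, take for $-R_k$ the rows of the matrix in Lemma 2, and consider equal holdings in all portfolios. With ten portfolios of centered, jointly normal returns, the chance constraint can define a nonconvex set at levels arbitrarily close to $\Phi(\sqrt6)\approx0.9928$. For such returns the set is always convex from $\Phi(\sqrt{12})\approx0.9997$ on.

## 6 Conclusion

For positive right-hand sides and a mean of bounded Mahalanobis norm, arbitrary dependence among $K$ normal rows lowers the guaranteed risk from a constant to $e^{-(1/4+o(1))K}$. This rate is sharp both for convexity and for the existence of pure Nash equilibria. For a fixed $C^1$ density of at least two factors, the threshold is given exactly by (4).

These are worst-case statements. The examples have nearly parallel rows, and their departure from convexity is small, so they do not exclude approximate equilibria at moderate levels. We have not optimized $C$, and our proof improves on $\tau_K^2=K+2$ only for large $K$. The true second-order term in the exponent remains open.

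## Appendix A Proof of Lemma 3

Put $Y_k=\langle p_k,\xi\rangle$, and let $\Theta$ be the indicator of $\{Y_k\le1\text{ for all }k\}$. Subscripts on $\Theta$ denote derivatives with respect to the $Y_k$, which form part of a linear coordinate system.

By linear independence, there is a matrix $L$ with $Y+sZ=Y\circ(I+sL)$. A change of variables shows that the probability is smooth near $s=0$. The chain rule for tempered distributions gives its second derivative as
$$\sum_{j,k}\mathbb E[\Theta_{jk}Z_jZ_k],$$
where $\mathbb E$ denotes pairing with $\varphi$. For a polynomial $h$ and $j\ne k$,
$$\mathbb E[\Theta_kh]=-\int h\,d\omega_k,\qquad\mathbb E[\Theta_{jk}h]=\int h\,d\omega_{jk}.$$

Differentiating the identities $(Y_j-1)\Theta_j=0$ gives $Y_j\Theta_{jk}=\Theta_{jk}$ for $j\ne k$, and $Y_k\Theta_{kk}=\Theta_{kk}-\Theta_k$. Since $Z_k$ is linear, it follows that
$$\langle\xi,\nabla(\Theta_kZ_k^2)\rangle=\sum_j\Theta_{jk}Z_k^2+\Theta_kZ_k^2.$$
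Integration by parts gives $\mathbb E\langle\xi,\nabla G\rangle=\mathbb E[(\langle\xi,\zeta\rangle-d)G]$ for every tempered distribution $G$. Hence
$$\sum_j\mathbb E[\Theta_{jk}Z_k^2]=-\int WZ_k^2\,d\omega_k.$$
The lemma now follows from
$$\sum_{j,k}\Theta_{jk}Z_jZ_k=\sum_{j,k}\Theta_{jk}Z_k^2-\sum_{j<k}\Theta_{jk}(Z_j-Z_k)^2.\qquad\square$$

## Appendix B Proof of Lemma 4

We use three known facts.

- **(F1)** If $\nu$ is $N(\mu,I)$ conditioned on a convex set, then a set $U$ has $\nu$-boundary measure at least $\sqrt{2/\pi}\,\min\{\nu(U),1-\nu(U)\}$. This follows from the isoperimetric inequality of [1].
- **(F2)** A log-concave probability density on $\mathbb R$ with variance $\sigma^2$ is at most $1/\sigma$ [7].
- **(F3)** For $u>0$, $\mathbb P\{\chi_j^2<j-u\}\le e^{-u^2/(4j)}$ [6].

Fact (F2) has the following consequence. If $\nu$ is a log-concave probability measure, $Z$ is affine and $\nu(U)=a>0$, then
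$$\int Z^2\,d\nu\le38\,a^{-4}\int_UZ^2\,d\nu.\tag{8}$$
To see this, let $\bar Z$ and $\sigma^2$ be the mean and variance of $Z$, and put $I=\int_UZ^2d\nu$. The density bound gives $I\ge a^3\sigma^2/12$. Also $a\bar Z^2\le2I+2\sigma^2$. Thus $\sigma^2+\bar Z^2\le(36a^{-4}+2a^{-1})I$, which proves (8).

**Step 1: constants and pointwise bounds.** By (6), $|\zeta|\ge\beta+\tau_K$ on every facet. Hence $\langle\xi,\zeta\rangle\ge|\zeta|(|\zeta|-\beta)\ge\tau_K^2$ there. If $\tau_K^2=K+2$, then $W\ge0$ on the facets and the lemma holds. For large $C$ this includes $K=1$.

For $K\ge2$, put
$$M=C_0\sqrt{K\log K},\qquad\tau^2=\frac K2+M+4,\qquad\Lambda=800K\tau^8,\qquad R=4\tau^2K\Lambda.$$
Since $\log R=O(\log K+\log C_0)$, we can fix an absolute constant $C_0$ such that, for all $K\ge2$,
$$M>2,\qquad M-\frac{2\tau^2}M\ge1,\qquad38R^4(K+1)\exp\Big(-\frac{(M-2)^2}{4(K+1)}\Big)\le1.\tag{9}$$
Choose $C$ so that $C\sqrt{K\log2K}\ge M+4$. It suffices to prove the lemma with $\tau$ in place of $\tau_K$.

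Note that $d+1+2M\le2\tau^2$. Condition (6) gives $|p_k|\le1/\tau$, and on every facet
$$\langle\xi,\zeta\rangle\ge\tau|\zeta|\ge\tau(\beta+\tau),\qquad W\ge-\tau^2.\tag{10}$$
If $\beta\ge\tau$, then again $W\ge0$ on the facets. So we assume $\beta<\tau$. The union bound gives $\mathbb P(Q)\ge1-K\Phi(-\tau)\ge1/2$.

Suppose that a subspace $E$ contains $p_k$ and $\mu$ and has dimension at most $K/2+3$. Write $\zeta=\zeta_E+\zeta_\perp$ and $d_\perp=d-\dim E$. Then
$$W=W_E+|\zeta_\perp|^2-d_\perp,\qquad W_E=\langle\xi_E,\zeta_E\rangle-\dim E-1.$$
On $\Gamma_k$ we have $|\zeta_E|\ge\langle p_k,\zeta\rangle/|p_k|\ge\beta+\tau$. Therefore
$$\langle\xi_E,\zeta_E\rangle\ge\tau^2\quad\text{and}\quad W_E\ge M\quad\text{on }\Gamma_k.\tag{11}$$

Let $m_k=\omega_k(\Gamma_k)>0$. Let $T$ consist of $\lfloor K/2\rfloor$ indices with the largest masses, and put
$$m_*=\min_{j\in T}m_j,\qquad S=\sum_{j\in T}\int Z_j^2\,d\omega_j.$$
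Call $k$ *large* if $\Lambda m_k\ge m_*$, and *small* otherwise. Every index in $T$ is large.

**Step 2: large facets.** We show that, for large $k$,
$$\int WZ_k^2\,d\omega_k\ge\int Z_k^2\,d\omega_k.\tag{12}$$
The set $H=\{j:m_j>\Lambda m_k\}$ is contained in $T$. Put $J=H\cup\{k\}$. Let $Q_J\supset Q$ be the polyhedron defined by the constraints in $J$, with facet measures $\omega_j^J$ and masses $m_j^J\ge m_j$.

Apply (F1) to $Q$ inside $Q_J$. Since $\mathbb P(Q)\ge1/2$ and $|p_j|\le1/2$,
$$\mathbb P(Q_J\setminus Q)\le\sqrt{\pi/2}\sum_{j\notin J}|p_j|m_j\le\sum_{j\notin H}m_j.$$
Next apply the divergence theorem to the field $\xi\varphi(\xi)$ on $Q_J$ and on $Q$, and subtract. As $d-\langle\xi,\zeta\rangle\le d+\beta^2/4\le3\tau^2$, we get
$$\sum_{j\in J}m_j^J-\sum_{j=1}^Km_j=\int_{Q_J\setminus Q}(d-\langle\xi,\zeta\rangle)\varphi\,d\xi\le3\tau^2\,\mathbb P(Q_J\setminus Q).$$
Together with $m_j^J\ge m_j$ for $j\in H$, these estimates give
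$$m_k^J\le(1+3\tau^2)\sum_{j\notin H}m_j\le Rm_k.$$
The probability measure $\omega_k^J/m_k^J$ is log-concave and gives $\Gamma_k$ mass at least $1/R$. By (8),
$$\int Z_k^2\,d\omega_k^J\le38R^4\int Z_k^2\,d\omega_k.\tag{13}$$

Let $E$ be spanned by $\mu$, $\nabla Z_k$ and the $p_j$ with $j\in J$. Its dimension is at most $K/2+3$. Under $\omega_k^J/m_k^J$, the vector $\zeta_\perp$ is standard normal and independent of $Z_k$. Let $\mathcal E=\{|\zeta_\perp|^2<d_\perp-(M-2)\}$. By (11), $W\ge2-d\,\mathbf 1_{\mathcal E}$ on $\Gamma_k$. Using $\omega_k\le\omega_k^J$ and (F3), we obtain
$$\int WZ_k^2\,d\omega_k\ge2\int Z_k^2\,d\omega_k-d\,e^{-(M-2)^2/(4d)}\int Z_k^2\,d\omega_k^J.$$
Now (12) follows from (13) and (9).

**Step 3: a pointwise bound on the facets in $T$.** Let $B$ be the supremum of $|Z_j(z)|$ over $j\in T$ and $z\in\Gamma_j$ with $|z-\mu|\le2\tau$. Put $B=0$ if there is no such point. We claim that
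$$B^2m_*\le400\,\tau^4S.\tag{14}$$
Fix such $j$ and $z$, and put $\eta=1/(8\tau^2)$. The map $\xi\mapsto\xi'=(1-\eta)\xi+\eta z$ sends $\Gamma_j$ into itself, with Jacobian at least $1-\eta d\ge3/4$. By convexity, $|\xi'-\mu|^2\le|\xi-\mu|^2+1/2$, so $\varphi(\xi')\ge e^{-1/4}\varphi(\xi)$. It follows that
$$\int Z_j(\xi')^2\,d\omega_j(\xi)\le2\int Z_j^2\,d\omega_j.$$
Since $\eta Z_j(z)=Z_j(\xi')-(1-\eta)Z_j(\xi)$, the triangle inequality gives
$$\eta^2Z_j(z)^2m_j\le(1+\sqrt2)^2\int Z_j^2\,d\omega_j.$$
This proves (14).

**Step 4: small facets.** We show that, for small $k$,
$$\int WZ_k^2\,d\omega_k+\sum_{j\in T}\int(Z_k-Z_j)^2\,d\omega_{jk}\ge-2\tau^4B^2m_k.\tag{15}$$
This time let $E$ be spanned by $\mu$, $\nabla Z_k$ and the $p_j$ with $j\notin T$. It contains $p_k$ and has dimension at most $K/2+3$, so (11) holds.

Let $\chi$ equal $1$ on $(-\infty,M]$, vanish on $[2M,\infty)$, and be affine in between. Define
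$$V=\chi(W)\zeta_\perp,\qquad h=(|Z_k|-B)_+,\qquad\delta V=\langle\zeta,V\rangle-\operatorname{div}V.$$
At points of $\Gamma_k$ where $W\le2M$, we have $\langle\xi,\zeta\rangle\le2\tau^2$. By (10) and (11), at these points
$$|\zeta|\le2\tau,\qquad|\zeta_\perp|\le\tau.\tag{16}$$
Direct differentiation, followed by (11), (16) and (9), shows that almost everywhere on $\Gamma_k$
$$W-\delta V=\chi(W)W_E+(1-\chi(W))W+2\chi'(W)|\zeta_\perp|^2\ge M-\frac{2\tau^2}M\ge1.\tag{17}$$

On $\Gamma_k$, the field $V$ is Lipschitz and compactly supported. It is orthogonal to every $p_j$ with $j\notin T$, including $p_k$, and $h$ is constant in its direction. The divergence theorem on $\Gamma_k$ therefore gives
$$\int h^2\,\delta V\,d\omega_k=-\sum_{j\in T}\int h^2\langle p_j,V\rangle\,d\omega_{jk}.$$
Wherever $V\ne0$ on one of these ridges, (16) gives $|\langle p_j,V\rangle|\le1$ and $|Z_j|\le B$. The latter implies $h\le|Z_k-Z_j|$. Hence
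$$\int h^2\,\delta V\,d\omega_k\ge-\sum_{j\in T}\int(Z_k-Z_j)^2\,d\omega_{jk}.\tag{18}$$

Finally, $0\le Z_k^2-h^2\le2Bh+B^2$. By (10) and (17),
$$WZ_k^2\ge h^2\delta V+h^2-\tau^2(2Bh+B^2)\ge h^2\delta V-2\tau^4B^2.$$
Integrating and using (18) proves (15).

**Step 5: summation.** No small index belongs to $T$, so each ridge appears at most once in the inequalities (15). Add (12) over the large indices and (15) over the small ones, and discard the remaining ridge terms, which are nonnegative. By (14),
$$\mathcal Q(Z)\ge S-2\tau^4B^2\,\frac{Km_*}\Lambda\ge\Big(1-\frac{800K\tau^8}\Lambda\Big)S=0.\qquad\square$$
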